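# The Sample Complexity of List-Decodable Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a Gaussian mean in $\mathbb R^d$ when only a fraction $\alpha\le 1/2$ of the $n$ observations are genuine and the estimator returns a list of $O(1/\alpha)$ candidates. We determine the minimax squared error, up to constants, for all $n$, $d$ and $\alpha$. If the outliers may depend on the genuine observations, it is $\min\{d,\log(1/\alpha)+d/(\alpha^2n)\}$. If they may not, it is $\min\{d,\log(1/\alpha)+d/(\alpha n)\}$. Adaptivity therefore multiplies the sample complexity by $1/\alpha$. Both rates persist for lists of size polynomial in $1/\alpha$, provided $d\ge\log(1/\alpha)$ and $n$ exceeds a fixed power of $1/\alpha$.

The adaptive lower bound uses Gaussian fields over finite geometries, in which many overlapping subsets are exact Gaussian samples with distant means. The upper bound for oblivious outliers smooths each observation sequentially and then clusters the smoothed points.

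*Key words and phrases:* list-decodable learning; robust mean estimation; sample complexity; adaptive adversary; minimax rate; predictive recursion

## 1. Introduction

List-decodable learning is the standard framework for inference when most of the data are unreliable (Balcan, Blum and Vempala, 2008; Charikar, Steinhardt and Valiant, 2017). Its basic task is mean estimation. Of $n$ points in $\mathbb R^d$, only $\alpha n$ come from the distribution of interest, and a short list must contain a vector near its mean.

For distributions with bounded covariance, efficient algorithms attain error $O(\alpha^{-1/2})$ with $O(1/\alpha)$ candidates and $O(d/\alpha)$ observations (Cherapanamjeri, Mohanty and Yau, 2020; Diakonikolas et al., 2021). Higher-moment methods reduce the error for Gaussian data, using many more observations (Diakonikolas, Kane and Stewart, 2018; Kothari, Steinhardt and Steurer, 2018).

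The sample size needed for the best Gaussian accuracy is less clear. An oracle that knew the genuine points would incur squared error $d/(\alpha n)$. Identifiability arguments instead compare two candidate sets of genuine points through their intersection. This contains about $\alpha^2n$ points, so its average has squared error $d/(\alpha^2n)$. The question is whether the extra factor $1/\alpha$ is necessary.

Two lines of work bear most directly on it. One concerns statistical limits. Diakonikolas, Kane and Stewart (2018) showed that the optimal large-sample error for Gaussians has order $\sqrt{\log(1/\alpha)}$, and that $d\cdot\mathrm{poly}(1/\alpha)$ observations suffice. The resilience argument of Steinhardt, Charikar and Valiant (2018) yields the term $d/(\alpha^2n)$ above. Chen et al. (2025) obtain smaller errors by allowing much longer lists, whose size is still independent of $d$.

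The other line compares adaptive adversaries, who see the genuine observations, with oblivious ones, who do not. Blanc et al. (2022) and Blanc and Valiant (2025) prove equivalences up to polynomial changes in sample size. Separations are known for mean testing (Canonne et al., 2023) and for specially constructed distribution classes (Lechner, Bie and Kamath, 2025). For Gaussian mean estimation with a small fraction of outliers, the two minimax rates coincide.

To our knowledge, no earlier result closes the gap between $d/(\alpha n)$ and $d/(\alpha^2n)$ for either adversary. We close it for both, and the answers differ.

(i) Against an adaptive adversary, the term $d/(\alpha^2n)$ is unavoidable. In particular, with $\Theta(d/\alpha)$ observations and $d\ge1/\alpha$, the bounded-covariance algorithms are minimax optimal even for Gaussian data.

(ii) Against an oblivious adversary, the oracle term $d/(\alpha n)$ is attainable with $2/\alpha$ candidates and no extra logarithmic factor.

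(iii) Both rates continue to hold for lists of size $\mathrm{poly}(1/\alpha)$, under the conditions on $d$ and $n$ in Assumption 1(b).

(iv) For large $d$ and $n$, no list size depending only on $\alpha$ removes the adaptive term.

Section 2 defines the models and Section 3 the estimators. Section 4 states the results, and Section 5 lists remaining questions. All proofs follow the references.

## 2. Framework

Let $m$ and $n$ be positive integers with $\alpha=m/n\le1/2$. We observe $X_1,\dots,X_n\in\mathbb R^d$. On an unknown set $S\subset[n]$ of size $m$,

$$X_i=\mu+Z_i,\qquad i\in S,$$

where the $m$ noise vectors are independent $N(0,I_d)$. These points are the *inliers*, and the others are *outliers*.

An **adaptive** adversary sees $\mu$ and the inliers, adds $n-m$ points, and orders the sample. An **oblivious** adversary knows $\mu$, but chooses $S$ and the outliers independently of the noise. Both may randomize.

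An estimator knows $m$, may randomize, and returns a list $\mathcal L$ of at most $L$ vectors. It *attains squared error $r$* if, for every $\mu$ and every adversary of the given type,

$$\mathbb P\Big\{\min_{\theta\in\mathcal L}\|\theta-\mu\|^2\le r\Big\}\ge0.9 .$$

Let $R_{\rm ad}$ and $R_{\rm ob}$ be the infima of attainable $r$ in the two models. Clearly $R_{\rm ob}\le R_{\rm ad}$.

| Symbol | Meaning |
|---|---|
| $n,\ m,\ \alpha$ | sample size, number of inliers, and $m/n$ |
| $\ell$ | $\log(1/\alpha)$ |
| $L$ | largest permitted list size, an integer |
| $\widetilde X_i$ | smoothed version of $X_i$ |
| $R_{\rm ad},\ R_{\rm ob}$ | adaptive and oblivious minimax squared errors |
| $c,\ C$ | positive constants, absolute unless subscripted |

## 3. Methodology

For oblivious outliers, the estimator first smooths the observations and then extracts a list from the smoothed points.

### 3.1 Sequential smoothing

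Suppose $m\ge4$, and put

$$J=\lceil\tfrac12\log_2m\rceil,\qquad n_j=2^j\lfloor n/2^{J+1}\rfloor,\qquad m_j=\alpha n_j .$$

Permute the sample uniformly at random. Take consecutive blocks $\mathcal B_0,\dots,\mathcal B_J$ of sizes $n_0,\dots,n_J$, and discard any remaining points. On $\mathcal B_0$, set $\widetilde X_i=X_i$.

For $j\ge1$, start block $j$ with the probability measure

$$\pi_j=\frac1{n_{j-1}}\sum_{i\in\mathcal B_{j-1}}N(\widetilde X_i,\sigma_j^2I_d),\qquad \sigma_j^2=\frac{24}{m_j}.$$

Let $g(x,\theta)=\exp(-\|x-\theta\|^2/4)$, and let $w_i=\pi_j$ at the first index of the block. For $i\in\mathcal B_j$ in order, define

$$p_i(d\theta)=\frac{g(X_i,\theta)\,w_i(d\theta)}{\int g(X_i,\cdot)\,dw_i},\qquad \widetilde X_i=\int\theta\,p_i(d\theta),\qquad w_{i+1}=(1-\alpha)w_i+\alpha p_i .\tag{3.1}$$

The update is Newton's (2002) predictive recursion with a constant step, known in online learning as Soft-Bayes (Orseau, Lattimore and Legg, 2017). An outlier leaves every set with at least a fraction $1-\alpha$ of its weight. This gives a regret bound on the inlier rounds alone, as for the specialists of Freund et al. (1997).

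The kernel $g$ is proportional to the square root of the Gaussian likelihood. As in Zhang (2006), such tempering converts a bound on logarithmic loss into a bound on estimation error. Restarting on blocks of doubling size avoids a factor $\log m$.

### 3.2 Extracting the list

Given a finite collection of points, a radius $\rho$ and a threshold $h>0$, *greedy extraction* repeats the following step while possible. Find a closed ball of radius $\rho$ containing at least $h$ remaining points, output its center, and delete those points.

We apply it to $(\widetilde X_i)_{i\in\mathcal B_J}$ with

$$h=m_J/2,\qquad \rho^2=60r_*,\qquad r_*=22\ell+32+385\,d/m .\tag{3.2}$$

### 3.3 Adaptive outliers

For adaptive outliers we use the resilience method of Steinhardt, Charikar and Valiant (2018). Put

$$k=\lceil\alpha m/2\rceil,\qquad \rho_0^2=4d/k+4\log(20e/\alpha).$$

Call a set of $m$ observations *stable* if the averages of all its $k$-element subsets lie in one ball of radius $\rho_0$. Choose a maximal family of stable sets whose pairwise intersections have fewer than $k$ elements. For each member, output the center of such a ball.

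### 3.4 Computational cost

Direct implementations of both procedures take exponential time, and our results concern statistical limits. The statistical-query bounds of Diakonikolas, Kane and Stewart (2018) are evidence that error $O(\sqrt\ell)$ cannot be attained in polynomial time.

## 4. Theoretical Properties

We first reduce list estimation to accuracy of individual points, and then bound the smoothing error. Lower bounds complete the two minimax theorems.

**Lemma 1 (Accurate points give a short list).** Greedy extraction from $N$ points returns at most $N/h$ centers. If at least $h$ of the points are within $\rho$ of $\mu$, then some center is within $2\rho$ of $\mu$.

Let $I_j$ be the set of inlier indices in $\mathcal B_j$. Write

$$k_j=|I_j|,\qquad E_j=\frac1{k_j}\sum_{i\in I_j}\|\widetilde X_i-\mu\|^2 .$$

**Theorem 1 (Smoothing error).** Suppose the adversary is oblivious and $m\ge4$. The event $\mathcal E=\{k_j\ge3m_j/4\text{ for all }j\}$ has probability at least $1-256/\sqrt m$. Whenever it has positive probability,

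$$\mathbb E(E_J\mid\mathcal E)\le r_* .$$

**Assumption 1 (List size).** For a fixed $A\ge2$, we have $L\ge2/\alpha$ and one of the following holds:

(a) $L\le A/\alpha$;

(b) $L\le\alpha^{-A}$, $d\ge\ell$ and $n\ge\alpha^{-s2^s}$, where $s$ is the least prime with $s\ge A+1$.

Case (a) places no restriction on $n$ or $d$.

**Theorem 2 (Oblivious outliers).** Under Assumption 1,

$$c_A\min\Big\{d,\ \ell+\frac d{\alpha n}\Big\}\le R_{\rm ob}\le C\min\Big\{d,\ \ell+\frac d{\alpha n}\Big\}.$$

**Theorem 3 (Adaptive outliers).** Under Assumption 1,

$$c_A\min\Big\{d,\ \ell+\frac d{\alpha^2n}\Big\}\le R_{\rm ad}\le C\min\Big\{d,\ \ell+\frac d{\alpha^2n}\Big\}.$$

The new parts are the upper bound in Theorem 2 and the lower bound in Theorem 3. The other two bounds use known arguments, which we give in the finite-sample form needed here.

**Theorem 4 (Lists of any fixed size).** For every $L\ge1$, if $\alpha\le1/4$, $d\ge\log(4L)$ and $n\ge\alpha^{-2L}$, then

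$$R_{\rm ad}\ge\frac{c\,d}{\alpha^2n}.$$

Solving the bounds of Theorems 2 and 3 for $n$ gives the sample complexities.

**Corollary 1 (Sample complexity).** Suppose Assumption 1 holds and $C\ell\le r\le c_Ad$. Against adaptive outliers, squared error $r$ is attainable if $n\ge Cd/(\alpha^2r)$ and is unattainable if $n\le c_Ad/(\alpha^2r)$. Against oblivious outliers, the same statement holds with $\alpha$ in place of $\alpha^2$.

### 4.1 Comparison with earlier guarantees

For $d\ge C_A\ell$, the optimal order of error, $\sqrt{\log(1/\alpha)}$, is reached at sample sizes of order

$$\frac{d}{\alpha^2\log(1/\alpha)}\quad\text{(adaptive)},\qquad\qquad \frac{d}{\alpha\log(1/\alpha)}\quad\text{(oblivious)}.$$

Now take $n\asymp d/\alpha$, $d\ge1/\alpha$ and $L$ as in Assumption 1(a). This is the setting of the bounded-covariance algorithms. Then

$$R_{\rm ad}\asymp1/\alpha,\qquad R_{\rm ob}\asymp\log(1/\alpha).$$

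Their error $\alpha^{-1/2}$ was known to be optimal over all distributions with bounded covariance. Theorem 3 shows that, at this sample size, neither Gaussianity nor unlimited computation improves it against adaptive outliers.

**Remark 1 (Other sampling models).** The upper-bound proofs use only independence and the inequality $\mathbb Ee^{\langle u,Z_i\rangle}\le e^{\|u\|^2/2}$. They therefore cover sub-Gaussian noise of unknown shape. A lower bound on the number of inliers also suffices, since surplus inliers can be treated as outliers.

## 5. Conclusions

Adaptivity changes the effective sample size in list-decodable Gaussian mean estimation from $\alpha n$ to $\alpha^2n$. Our results do not determine:

(i) the minimax error when the list may grow polynomially with $d$;

(ii) the weakest condition on $n$ under which Assumption 1(b) gives the same adaptive rate;

(iii) the corresponding rates for regression and covariance estimation.

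## Supplementary Material: Proofs

A ball of radius $\sqrt r$ in $\mathbb R^D$ has volume at most $(2\pi er/D)^{D/2}$. Bounding a Gaussian density by its maximum therefore gives, for $W\sim N(u,\sigma^2I_d)$,

$$\sup_\theta\mathbb P\{\|W-\theta\|^2\le r\}\le\Big(\frac{er}{\sigma^2d}\Big)^{d/2}.\tag{S.1}$$

### S1. Proof of Lemma 1

Each step deletes at least $h$ points, which bounds the list size. If every center were farther than $2\rho$ from $\mu$, no point within $\rho$ of $\mu$ would be deleted. The procedure could then take another step. ∎

We record one consequence. By Markov's inequality, $m^{-1}\sum_{i\in S}\|Z_i\|^2\le10d$ with probability at least $0.9$. On this event, at least half the inliers are within $\sqrt{20d}$ of $\mu$. Applying Lemma 1 to the raw data with $h=m/2$ gives

$$R_{\rm ob}\le R_{\rm ad}\le80d\qquad\text{whenever }L\ge2/\alpha.\tag{S.2}$$

### S2. Proof of Theorem 1 (Smoothing Error)

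#### S2.1 Auxiliary lemmas

Condition on the inlier positions after the permutation and on all outliers. Since the adversary is oblivious, the inlier noises remain independent $N(0,I_d)$.

Fix $j\ge1$ with $k_{j-1},k_j\ge1$. For $i\in I_j$, put

$$G_i(\theta)=\frac{g(X_i,\theta)}{g(X_i,\mu)}=\exp\Big\{\frac{\langle\theta-\mu,Z_i\rangle}2-\frac{\|\theta-\mu\|^2}4\Big\},\qquad H_i=\int G_i\,dw_i .$$

Define

$$\Delta_j=k_j\ell+2m_j+\log\frac{n_{j-1}}{k_{j-1}}+\frac{E_{j-1}}{2\sigma_j^2}+\frac{dk_j\sigma_j^2}4 .$$

Under our conditioning, $\Delta_j$ is determined by the earlier blocks.

**Lemma 2 (Regret on the inlier rounds).** For every realization, $\prod_{i\in I_j}H_i\ge e^{-\Delta_j}$.

*Proof.* By (3.1), the density of $w_{i+1}$ with respect to $w_i$ is always at least $1-\alpha$. For $i\in I_j$, it is also at least $\alpha G_i/H_i$. The measure at the end of the block has mass one, and $1-\alpha\ge e^{-2\alpha}$. Hence

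$$\prod_{i\in I_j}H_i\ge e^{-2m_j}\alpha^{k_j}\int\prod_{i\in I_j}G_i\,d\pi_j .\tag{S.3}$$

Let $\bar X$ be the average of the inliers in block $j$. For any $u\in\mathbb R^d$, Gaussian integration gives

$$\int\prod_{i\in I_j}G_i\,dN(u,\sigma_j^2I_d)=\Big(1+\frac{k_j\sigma_j^2}2\Big)^{-d/2}\exp\Big\{\frac{k_j\|\bar X-\mu\|^2}4-\frac{\|u-\bar X\|^2}{2(\sigma_j^2+2/k_j)}\Big\}.$$

By Cauchy–Schwarz,

$$\frac{\|u-\bar X\|^2}{\sigma_j^2+2/k_j}\le\frac{\|u-\mu\|^2}{\sigma_j^2}+\frac{k_j\|\bar X-\mu\|^2}2 .$$

The integral is thus at least $\exp\{-dk_j\sigma_j^2/4-\|u-\mu\|^2/(2\sigma_j^2)\}$.

Keep only the components of $\pi_j$ indexed by $I_{j-1}$, and apply Jensen's inequality to their average:

$$\int\prod_{i\in I_j}G_i\,d\pi_j\ge\frac{k_{j-1}}{n_{j-1}}\exp\Big\{-\frac{dk_j\sigma_j^2}4-\frac{E_{j-1}}{2\sigma_j^2}\Big\}.$$

Substitution in (S.3) proves the lemma. ∎

**Lemma 3 (From regret to squared error).** Given the earlier blocks, the conditional mean of $k_jE_j$ is at most $8\Delta_j$.

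*Proof.* For $i\in I_j$, Jensen's inequality under $p_i$ gives

$$H_i\,e^{\|\widetilde X_i-\mu\|^2/8}\le\int e^{\|\theta-\mu\|^2/8}\,G_i(\theta)\,w_i(d\theta).$$

The measure $w_i$ depends only on observations before $i$, and $Z_i$ is independent of them. Also,

$$\mathbb EG_i(\theta)\le e^{\|\theta-\mu\|^2/8-\|\theta-\mu\|^2/4}=e^{-\|\theta-\mu\|^2/8}.$$

By Tonelli's theorem, $H_ie^{\|\widetilde X_i-\mu\|^2/8}$ has conditional mean at most one given the past.

Successive conditioning now shows that $e^{k_jE_j/8}\prod_{i\in I_j}H_i$ has mean at most one given the earlier blocks. By Lemma 2, the conditional mean of $e^{k_jE_j/8}$ is at most $e^{\Delta_j}$. Jensen's inequality finishes the proof. ∎

#### S2.2 Proof of Theorem 1

We have $\sqrt m\le2^J<2\sqrt m$ and $n/2^{J+1}\ge1$. Thus $n_0\ge n/2^{J+2}$, so

$$m_0\ge\sqrt m/8,\qquad m_J\ge m/4 .$$

Each $k_j$ is hypergeometric with mean $m_j$ and variance at most $m_j$. Chebyshev's inequality gives

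$$\mathbb P(\mathcal E^c)\le\sum_j\frac{16}{m_j}\le\frac{32}{m_0}\le\frac{256}{\sqrt m}.$$

Condition on the outliers and on any inlier positions satisfying $\mathcal E$. Then $\mathbb EE_0\le d$, and Lemma 3 yields

$$\mathbb EE_j\le8\Big(\ell+\frac83+\log\frac4{3\alpha}\Big)+\frac4{18}\,\mathbb EE_{j-1}+\frac{48d}{m_j}\le\frac14\,\mathbb EE_{j-1}+16\ell+24+\frac{48d}{m_j}.$$

Iterating, with $m_j=2^{j-J}m_J$, we obtain

$$\mathbb EE_J\le\frac d{4^J}+\frac43(16\ell+24)+\frac{96d}{m_J}\le r_* .\qquad∎$$

### S3. Proof of Theorem 2 (Oblivious Outliers)

#### S3.1 Auxiliary lemmas

**Lemma 4 (Sampling error).** $R_{\rm ob}\ge\dfrac d{2em}\,(4\alpha L)^{-2/d}$.

*Proof.* Let $K=\lfloor1/\alpha\rfloor\ge1/(2\alpha)$, and fix points $u_1,\dots,u_K$ at mutual distances at least $T$. Independently for each $a$, draw $\mu_a\sim N(u_a,I_d/m)$ and then $m$ observations from $N(\mu_a,I_d)$. Pad the sample with zeros.

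For every $a$, this is an oblivious instance with mean $\mu_a$. Given the data, each $\mu_a$ is Gaussian with covariance $I_d/(2m)$.

Suppose an estimator attains $r$. Assign each list element to its nearest $u_a$. With probability tending to one as $T\to\infty$, every element within $\sqrt r$ of some $\mu_a$ is assigned to that $a$. Summing the success probabilities over $a$ and using (S.1) gives

$$0.9K\le L(2emr/d)^{d/2}+o(1).$$

Let $T\to\infty$ and rearrange. ∎

The next lemma is a finite-sample version of the lower bound of Diakonikolas, Kane and Stewart (2018).

**Lemma 5 (Nonidentifiability).** Suppose $m\ge60$. Put $\beta=3\alpha/2$ and $D=\min\{d,\lceil\log(1/\beta)\rceil\}$. Then

$$R_{\rm ob}\ge\frac D{16e}\,(2\alpha L)^{-2/D}.$$

*Proof.* Let $\mathcal C=[0,T]^D\times\{0\}^{d-D}$ with $T=\sqrt{2\pi}(\beta^{-1/D}-1)$. The choice of $D$ and the bound $\beta\le3/4$ give $\beta^{-1/D}\ge4/3$. Hence $T\ge\sqrt{2\pi}\,\beta^{-1/D}/4$.

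Write $\phi_\mu$ for the density of $N(\mu,I_d)$. Coordinatewise integration gives

$$\int\sup_{\mu\in\mathcal C}\phi_\mu=(1+T/\sqrt{2\pi})^D=1/\beta .$$

Thus $f=\beta\sup_{\mu\in\mathcal C}\phi_\mu$ is a density. For every $\mu\in\mathcal C$, it is a mixture containing $\phi_\mu$ with weight $\beta$.

Draw $n$ independent points from this mixture. By Chebyshev's inequality, at least $m$ come from $\phi_\mu$ with probability at least $1-6/m\ge0.9$. Conditional on this event, calling the first $m$ of them inliers gives an oblivious instance.

An estimator attaining $r$ therefore succeeds with probability at least $0.81$ for every $\mu\in\mathcal C$, under the single data law $f^{\otimes n}$. Averaging uniformly over $\mathcal C$ gives

$$0.81\le L\,\frac{(2\pi er/D)^{D/2}}{T^D}\le\beta L\,(16er/D)^{D/2}.$$

Rearranging proves the lemma. ∎

#### S3.2 Proof of Theorem 2

*Upper bound.* If $m<5120^2$, use (S.2). Otherwise, Theorem 1 and Markov's inequality show that, with probability at least $0.9$, the event $\mathcal E$ holds and $E_J\le20r_*$.

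At least $2k_J/3\ge m_J/2$ smoothed inliers then lie within $\sqrt{60r_*}$ of $\mu$. By Lemma 1, the choices (3.2) give at most $2/\alpha$ centers and squared error at most $240r_*$. Combine this with (S.2), using $\ell\ge\log2$.

*Lower bound.* In Lemma 5, $D\ge1$ and $D\ge\min\{d,\ell/2\}$. Under either case of Assumption 1, both $(4\alpha L)^{2/d}$ and $(2\alpha L)^{2/D}$ are therefore bounded in terms of $A$.

Lemma 4 gives $R_{\rm ob}\ge c_Ad/m$, which suffices when $m<60$. For $m\ge60$, Lemma 5 also gives $R_{\rm ob}\ge c_A\min\{d,\ell\}$. The larger of these two bounds has the required order. ∎

### S4. Proof of Theorem 3 (Adaptive Outliers)

#### S4.1 Auxiliary lemmas

We construct one data set that has many valid explanations. Steinhardt (2017) used overlapping planted solutions in this way for semi-random planted clique. Here each explanation is exactly Gaussian.

An **$(N,M,K,v)$-design** consists of centered, jointly Gaussian real variables $Y_1,\dots,Y_N,U_1,\dots,U_K$, together with sets $S_1,\dots,S_K\subset[N]$ of size $M$, such that:

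(D1) for each $a$, the variables $(Y_y-U_a)_{y\in S_a}$ are independent standard normals and are jointly independent of $U_a$;

(D2) $\operatorname{Var}(U_a-U_{a'})\ge v$ whenever $a\ne a'$.

**Lemma 6 (Designs give lower bounds).** Suppose an $(N,M,K,v)$-design exists with $K\ge4L$, and $b=\lceil m/M\rceil$ satisfies $bN\le n$. Then

$$R_{\rm ad}\ge\frac{vd}{4eb}\,(4L)^{-4/d}.$$

*Proof.* Keep exactly $4L$ of the sets. Take $d$ independent copies of the design as coordinates, so that $Y_y$ and $U_a$ become vectors.

For each $y$, draw fresh standard Gaussian vectors $\xi_{y,1},\dots,\xi_{y,b}$, with average $\bar\xi_y$. Set

$$X_{y,j}=Y_y/\sqrt b+\xi_{y,j}-\bar\xi_y,\qquad \mu_a=U_a/\sqrt b,$$

and pad the sample with zeros.

Fix $a$. For $y\in S_a$,

$$X_{y,j}-\mu_a=(Y_y-U_a)/\sqrt b+(\xi_{y,j}-\bar\xi_y).$$

A Gaussian sample mean is independent of its residuals. By (D1), the first term on the right is an independent copy of $\bar\xi_y$. Hence these $bM$ vectors are independent $N(0,I_d)$ and are independent of $\mu_a$.

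Designate $m$ of the corresponding observations as inliers. An adaptive adversary can draw all other observations from their conditional law given $\mu_a$ and these inliers. The same data are thus a valid instance for every $a$. An estimator attaining $r$ must, for each $a$, come within $\sqrt r$ of $\mu_a$ with probability at least $0.9$.

By (D2) and (S.1), the probability that some two of the means are within $2\sqrt r$ is at most $8L^2\{4erb/(vd)\}^{d/2}$. Outside this event, the list comes within $\sqrt r$ of at most $L$ of the $4L$ means. Averaging over $a$ gives

$$0.9\le\frac14+8L^2\Big(\frac{4erb}{vd}\Big)^{d/2},$$

which implies the claim. ∎

**Lemma 7 (Lines in a plane).** Let $q$ be prime, $2\le t\le q$ and $1\le M\le q$. There is an $(Mq,\ M,\ tq,\ 2/(t-1))$-design.

*Proof.* Use the points $(y_1,y_2)\in\mathbb F_q^2$ with $y_1$ in a fixed set of size $M$. Use the $tq$ lines $y_2=ay_1+u$, with $a$ in a fixed set of $t$ slopes and $u\in\mathbb F_q$. Each line contains $M$ of the points.

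Give the lines independent $N(0,1/(t-1))$ variables $U_S$, and put $Y_y=\sum_{S\ni y}U_S$. For $y\in S$, the difference $Y_y-U_S$ is the sum over the other $t-1$ lines through $y$, so it has variance one.

Distinct lines meet at most once. Different points of $S$ therefore use disjoint sets of other lines, which proves (D1). Independence of the $U_S$ gives (D2). ∎

The separation in Lemma 7 decreases as the number of lines grows. The next construction avoids this loss.

**Lemma 8 (Hyperplanes).** Let $q$ be prime, and let $\mathcal F$ be a $D$-dimensional vector space over $\mathbb F_q$ with dual $V$. Let $\gamma$ be a random element of $V$, and write $z(\varphi)=\mathbb P\{\langle\varphi,\gamma\rangle=0\}$. Suppose that, for some $B>0$,

$$z(\varphi)\le\frac1q+\frac B{q^2}\qquad\text{for all }\varphi\ne0 .$$

Suppose also that $z(\varphi_a)=0$ for $t$ pairwise nonproportional elements $\varphi_1,\dots,\varphi_t$. Then there is a $(q^D,\ q^{D-1},\ tq,\ q^{2-D}/B)$-design.

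*Proof.* Put $M=q^{D-1}$, $v=q^{2-D}/B$ and $\Lambda=1+q/B=1+vM$. Define

$$\lambda(0)=\Lambda,\qquad \lambda(\varphi)=1-\frac{q^2}B\Big(z(\varphi)-\frac1q\Big)\quad(\varphi\ne0).$$

The function $\lambda$ is nonnegative and even. There is therefore a centered real Gaussian field $(Y_y)_{y\in V}$ with covariance

$$\Gamma(y,y')=q^{-D}\sum_{\varphi\in\mathcal F}\lambda(\varphi)\exp\{2\pi\mathrm i\langle\varphi,y-y'\rangle/q\}.$$

Fix $a$. On the line $\mathbb F_q\varphi_a$, the function $\lambda$ equals $\Lambda$. Since $\langle\varphi_a,\gamma\rangle\ne0$ almost surely, for every $\varphi$ exactly one $c\in\mathbb F_q$ solves $\langle\varphi+c\varphi_a,\gamma\rangle=0$. Thus $\sum_cz(\varphi+c\varphi_a)=1$, and $\lambda$ has average one on every other coset of that line.

Our sets are the $tq$ hyperplanes $S=\{y:\langle\varphi_a,y\rangle=u\}$, $u\in\mathbb F_q$. If $y,y'\in S$, the exponential in $\Gamma(y,y')$ is constant on each coset of $\mathbb F_q\varphi_a$. Replacing $\lambda$ by its coset averages gives

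$$\Gamma(y,y')=\mathbf 1\{y=y'\}+q^{1-D}(\Lambda-1)=\mathbf 1\{y=y'\}+v .$$

So $(Y_y)_{y\in S}$ has the law of a common $N(0,v)$ variable plus independent standard normal noise.

Draw that common variable from its conditional law. Explicitly, let $\bar Y_S$ be the average over $S$, let $\tau=vM/\Lambda$, and put

$$U_S=\tau\bar Y_S+\sqrt{v/\Lambda}\;\zeta_S,$$

with fresh independent standard normals $\zeta_S$. Then (D1) holds and $\operatorname{Var}U_S=v$.

The Fourier transform of $\mathbf 1_S$ is supported on $\mathbb F_q\varphi_a$, so $\Gamma\mathbf 1_S=\Lambda\mathbf 1_S$. Distinct hyperplanes share at most $M/q$ points. Consequently,

$$\operatorname{Cov}(U_S,U_{S'})=\frac{\tau^2\Lambda|S\cap S'|}{M^2}\le\frac{\tau v}q\le\frac v2 .$$

This proves (D2). ∎

To obtain many such hyperplanes in bounded dimension, we use translates of a finite-field norm, as in the graphs of Kollár, Rónyai and Szabó (1996). We need the following standard result.

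**Point-counting theorem.** Let $s\ge2$. Consider an absolutely irreducible polynomial over $\mathbb F_q$ in $s$ variables, of degree at most $s$, and let $N_\nu$ be its number of zeros over $\mathbb F_{q^\nu}$. There is a finite, possibly empty, multiset $\Omega$ of complex numbers of modulus $q^{s-3/2}$ such that

$$\Big|N_\nu-q^{\nu(s-1)}+\sum_{\omega\in\Omega}\omega^\nu\Big|\le C_sq^{\nu(s-2)}\qquad\text{for all }\nu\ge1.\tag{S.4}$$

This is the Grothendieck trace formula combined with the weight bound of Deligne (1980, §3.3) and the Betti-number bound of Katz (2001). The multiset $\Omega$ consists of the Frobenius eigenvalues of top weight on $H_c^{2s-3}$.

**Lemma 9 (Norm forms).** For primes $q$ and $s$, the hypotheses of Lemma 8 can be met with $D\le s2^s$, $t=q^{s-1}$, and $B$ depending only on $s$.

*Proof.* Let $\Phi$ be the automorphism of $\overline{\mathbb F}_q[T_0,\dots,T_{s-1}]$ that raises coefficients to the $q$th power and sends $T_j$ to $T_{j+1}$, with indices modulo $s$. Let $\mathcal F$ consist of the $\Phi$-invariant polynomials over $\mathbb F_{q^s}$ that have degree at most one in each variable. It is an $\mathbb F_q$-space of dimension at most $s2^s$.

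For $P\in\mathcal F$ and $x\in\mathbb F_{q^s}$, put

$$f_P(x)=P(x,x^q,\dots,x^{q^{s-1}}).$$

Invariance gives $f_P(x)^q=f_P(x)$, so $f_P(x)\in\mathbb F_q$. We claim that every nonzero $P\in\mathcal F$ satisfies

$$\#\{x\in\mathbb F_{q^s}:f_P(x)=0\}\le q^{s-1}+C_s'q^{s-2},\qquad C_s'=\max\{s,C_s\}.\tag{S.5}$$

This is clear for constant $P$. Otherwise, factor $P$ over $\overline{\mathbb F}_q$. Its irreducible factors involve disjoint sets of variables, because $P$ has degree at most one in each variable. The map $\Phi$ permutes the factors up to scalars. Their variable sets therefore form a partition of $\mathbb Z/s\mathbb Z$ that is invariant under translation. Since $s$ is prime, there are two cases.

*Case 1: all parts are singletons.* Each factor is linear in one variable, and $x\mapsto x^{q^j}$ is injective. Thus $f_P$ has at most $s$ zeros.

*Case 2: there is one part.* Then $P$ is absolutely irreducible and involves every variable. Choose a basis $\eta_1,\dots,\eta_s$ of $\mathbb F_{q^s}$ over $\mathbb F_q$, and substitute $T_j=\sum_l\eta_l^{q^j}y_l$. This linear change of variables is invertible over $\mathbb F_{q^s}$. The resulting polynomial in $y$ is absolutely irreducible, and its coefficients lie in $\mathbb F_q$ by invariance. Its zero counts $N_\nu$ satisfy (S.4), and $N_1$ is the left side of (S.5).

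When $s$ divides $\nu$, we may undo the substitution, so $N_\nu$ counts the zeros of $P$ in $\mathbb F_{q^\nu}^s$. Write $P=T_0P_1+P_0$. By irreducibility, $P_0$ and $P_1$ are nonzero coprime polynomials in the other $s-1$ variables. Their common zero set is empty or has dimension at most $s-3$. Hence

$$N_\nu=\#\{P_1\ne0\}+q^\nu\,\#\{P_1=P_0=0\}=q^{\nu(s-1)}+O(q^{\nu(s-2)}).$$

Comparison with (S.4) shows that $\sum_{\omega\in\Omega}(\omega/|\omega|)^\nu\to0$ along multiples of $s$. By simultaneous Diophantine approximation, the same sum tends to $|\Omega|$ along a subsequence of those multiples. Thus $\Omega$ is empty, and (S.4) with $\nu=1$ proves (S.5).

Now fix $\mathcal A\subset\mathbb F_{q^s}$ of size $q^{s-1}$. Let $\gamma$ be the functional $P\mapsto f_P(x)$, with $x$ uniform outside $\mathcal A$. For $P\ne0$, (S.5) gives

$$z(P)\le\frac{q^{s-1}+C_s'q^{s-2}}{q^s-q^{s-1}}\le\frac1q+\frac{2(1+C_s')}{q^2}.$$

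For $a\in\mathcal A$, let $\varphi_a=\prod_j(T_j-a^{q^j})\in\mathcal F$. These polynomials are pairwise nonproportional. The function $f_{\varphi_a}(x)=\prod_j(x-a)^{q^j}$ vanishes only at $x=a$, so $z(\varphi_a)=0$. ∎

#### S4.2 Proof of Theorem 3

*Upper bound.* Let $K$ be the size of the family chosen in Section 3.3. Apply Cauchy–Schwarz to the numbers of members containing each observation. Since $k-1<\alpha m/2$,

$$\frac{(Km)^2}n\le Km+K^2\,\frac{\alpha m}2 .$$

Hence $K\le2/\alpha$.

For a fixed set of $k$ inliers, the noise average $\bar Z$ satisfies $\mathbb Ee^{k\|\bar Z\|^2/4}\le2^{d/2}$. There are at most $(2e/\alpha)^k$ such sets. By Markov's inequality and a union bound, all their averages lie within $\rho_0$ of $\mu$, except with probability at most

$$(2e/\alpha)^k\,2^{d/2}\,e^{-k\rho_0^2/4}\le10^{-k}\le0.1 .$$

On this event $S$ is stable. By maximality, it shares $k$ observations with some member of the family. Their average is within $\rho_0$ of both $\mu$ and that member's center. Therefore

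$$R_{\rm ad}\le4\rho_0^2\le C\Big(\ell+\frac d{\alpha m}\Big).$$

Combine this with (S.2), noting that $\alpha m=\alpha^2n$.

*Lower bound.* Since $R_{\rm ad}\ge R_{\rm ob}$, Theorem 2 settles the case $d<\ell$. It also settles the case in which $\alpha$ exceeds any fixed constant depending on $A$. We may thus assume that $d\ge\ell$ and that $\alpha$ is small in terms of $A$.

Then $(4L)^{4/d}\le C_A$. In view of Theorem 2, it remains to show

$$R_{\rm ad}\ge c_A\,d\min\Big\{1,\frac1{\alpha m}\Big\}.\tag{S.6}$$

By Bertrand's postulate, choose a prime $q$ with $1/(4\alpha)<q\le1/(2\alpha)$. Consider any design with $N=Mq$, $M\le m$ and $K\ge4L$. It has $b\le2m/M$, so $bN\le2mq\le n$. Lemma 6 gives

$$R_{\rm ad}\ge\frac{vMd}{8em}\,(4L)^{-4/d}.\tag{S.7}$$

Under Assumption 1(a), use Lemma 7 with $t=\lceil16A\rceil$ and $M=\min\{m,q\}$. We have $t\le q$ for small $\alpha$, and $tq\ge4A/\alpha\ge4L$. Since $v=2/(t-1)$, (S.7) implies (S.6).

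Under Assumption 1(b), use Lemmas 8 and 9. As $s\ge A+1$, for $\alpha\le4^{-s-1}$ we have

$$K=q^s\ge(4\alpha)^{-s}\ge4\alpha^{-A}\ge4L .$$

The condition on $n$ gives $m\ge\alpha^{1-D}\ge q^{D-1}=M$. Finally, $vM=q/B\ge1/(4\alpha B)$, where $B$ depends only on $A$. Again (S.7) implies (S.6). ∎

### S5. Proof of Theorem 4

Choose a prime $q$ with $1/(4\alpha)<q\le1/(2\alpha)$. In Lemma 8, take $V=\mathbb F_q^D$ with $D=2L$, and let $\gamma$ have independent coordinates uniform on $\mathbb F_q\setminus\{0\}$.

The $D$ coordinate functionals never vanish at $\gamma$. For any $\varphi\ne0$, condition on all coordinates except one that has a nonzero coefficient. This gives

$$z(\varphi)\le\frac1{q-1}\le\frac1q+\frac2{q^2}.$$

Lemma 8, with $B=2$, yields a design with $K=Dq\ge4L$ and $vM=q/2$. The condition $n\ge\alpha^{-2L}$ ensures $M\le m$, and $d\ge\log(4L)$ ensures $(4L)^{-4/d}\ge e^{-4}$. By (S.7),

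$$R_{\rm ad}\ge\frac{qd}{16e^5m}\ge\frac{d}{64e^5\alpha^2n}.\qquad∎$$
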